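# A short convergence proof for the Krasnosel'skii–Mann iteration with double inertial steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sunthrayuth, Muangchoo, Nithiarayaphaks and Siramaneerat proved that a Krasnosel'skii–Mann iteration with two inertial steps converges weakly for every nonexpansive self-mapping of a real Hilbert space that has a fixed point. Their three parameter sequences are nondecreasing and obey explicit bounds, and one inertial parameter dominates the other. We give a short, self-contained proof of this theorem. Convexity of the squared norm yields a nonnegative, nonincreasing energy, which shows at once that the iterates are bounded, that their increments vanish and that their distance to each fixed point converges. Only the bounds on the parameters are used, so the monotonicity and domination assumptions can be deleted.

**Keywords:** Fixed point, nonexpansive mapping, inertial iteration, weak convergence, Lyapunov function.

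**2020 MSC:** 47H09, 47H10, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in H$. We are concerned with approximating a point of
$$F(T):=\{x\in H: Tx=x\}.$$

The classical method is the iteration of Krasnosel'skii [9] and Mann [11],
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n .$$
Following the inertial proximal method of Alvarez and Attouch [1], Maingé [10] applied this step to an extrapolated point. Dong, Cho and Rassias [6] allowed two different extrapolations:
$$
\begin{cases}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=x_n+\delta_n(x_n-x_{n-1}),\\
x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n,\qquad n\ge1.
\end{cases}\tag{1.1}
$$
Izuchukwu and Shehu [8] studied the case in which $\theta_n=1$ and $\delta_n$ is constant. Sunthrayuth et al. [15, Theorem 4.5] then proved that (1.1) converges weakly to a fixed point whenever $T$ is nonexpansive, $F(T)\ne\emptyset$ and, for some $\epsilon>2$ and all $n\ge1$,

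- (C1) $0\le\theta_n\le\theta_{n+1}\le1$;
- (C2) $0\le\delta_n\le\delta_{n+1}\le\delta<\frac{\epsilon-\sqrt{2\epsilon}}{\epsilon}$;
- (C3) $0<\alpha\le\alpha_n\le\alpha_{n+1}\le\frac1{1+\epsilon}$;
- (C4) $\theta_n\ge\delta_n$.

The closest related analyses are those of Maulén, Fierro and Peypouquet [12], for $\theta_n=\delta_n$, and of Cortild and Peypouquet [5, Theorem 2.1], who extend [12] to (1.1) with perturbations. The latter assume that
$$a_n:=(1-\alpha_n)\delta_n+\alpha_n\theta_n$$
is nondecreasing, together with an inequality linking consecutive parameters. Both requirements follow from (C1)–(C4).

The proof in [15] and the more economical one in [12] follow a plan that goes back to [1]. For $p\in F(T)$, it has four stages before the final appeal to Opial's lemma.

1. Several squared norms are expanded to obtain a three-term inequality for $\|x_n-p\|^2$.
2. Monotonicity of the parameters is used to show that an energy of the type $\|x_n-p\|^2-a_n\|x_{n-1}-p\|^2+b_n\|x_n-x_{n-1}\|^2$ decreases.
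3. Since this energy contains a negative term, it is bounded below by a separate argument (a geometric series in [15], a contradiction in [12]). This gives $\sum\|x_{n+1}-x_n\|^2<\infty$.
4. A second recursion is analysed to prove that $\|x_n-p\|$ converges.

In this paper, stage 1 is replaced by a three-line convexity estimate, and stages 2–4 by adding that estimate to an identity. The resulting energy is nonnegative by definition, its coefficients do not depend on $n$, and its limit is the limit of $\|x_n-p\|^2$. Parameters at different steps are never compared. We therefore obtain the theorem of [15] without (C4) and without the monotonicity in (C1)–(C3).

Two ingredients are borrowed. Taking positive parts in an inertial recursion is the device of [1] for stage 4, where it is applied once summability is known. Here the positive part is placed inside the energy and proves the summability as well. Auxiliary points of the form $x_n+k(x_n-x_{n-1})$ are familiar from accelerated and heavy-ball gradient methods [3, 7]. We also note that, for methods with one inertial step, parameters that are not nondecreasing have been treated before. Attouch and Cabot [2] use conditions coupling different steps, and Maulén, Roldán and Vega [13] allow parameters that decrease to a limit with summable excess.

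Section 2 proves the two classical lemmas that we need. Section 3 explains the idea, and Section 4 contains the proof. Two further consequences are recorded in Section 5.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $[t]_+:=\max\{t,0\}$. If $f:H\to\mathbb R$ is convex and $f(0)=0$, then placing the remaining weight at $0$ gives
$$f(su+tv)\le sf(u)+tf(v)\qquad(u,v\in H,\quad s,t\ge0,\quad s+t\le1).\tag{2.1}$$

The next two lemmas also conclude the earlier proofs. We include their standard proofs so that no outside result on fixed points is needed.

**Lemma 2.1** ([4, 14]). *If $T:H\to H$ is nonexpansive, then $I-T$ is demiclosed at zero: $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$ imply $Tq=q$.*

*Proof.* Put $r_n:=\|u_n-Tu_n\|$. Since $\|u_n-Tq\|\le r_n+\|u_n-q\|$,
$$\|q-Tq\|^2+2\langle u_n-q,q-Tq\rangle=\|u_n-Tq\|^2-\|u_n-q\|^2\le r_n\big(r_n+2\|u_n-q\|\big).$$
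As $\{u_n\}$ is bounded, letting $n\to\infty$ gives $\|q-Tq\|^2\le0$. □

**Lemma 2.2** ([14]). *Let $\emptyset\ne C\subset H$. If $\|x_n-p\|$ converges for every $p\in C$ and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $q,q'$ coincide. The numbers
$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converge. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. □

## 3. Motivation from convex combinations

When $y_n$ and $z_n$ are written in terms of $x_n$ and $x_{n-1}$, the point $x_{n-1}$ has a negative weight. This is the source of the negative term in the usual energy. However, both points lie on the segment from $x_n$ to
$$w_n:=x_n+k(x_n-x_{n-1})$$
as soon as $k\ge1$. If the next step is stretched by the same factor, (1.1) becomes
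$$x_n+k(x_{n+1}-x_n)=\beta_nw_n+k\alpha_nTz_n+(1-\beta_n-k\alpha_n)x_n,$$
where $\beta_n:=(1-\alpha_n)\delta_n$. Since $\beta_n\le\delta$ and $\alpha_n\le1/(1+\epsilon)$, the choice $k=(1+\epsilon)(1-\delta)$ makes this a convex combination. One step of the method can then be estimated by convexity alone.

## 4. Main result

We work under the following assumptions.

- (A1) $H$ is a real Hilbert space.
- (A2) $T:H\to H$ is nonexpansive.
- (A3) $F(T)\ne\emptyset$.
- (A4) There are constants $\epsilon\ge2$, $\delta$ and $\alpha$ such that, for all $n\ge1$,
$$0\le\theta_n\le1,\qquad 0\le\delta_n\le\delta\le1-\sqrt{2/\epsilon},\qquad 0<\alpha\le\alpha_n\le\frac1{1+\epsilon}.$$

Since $\frac{\epsilon-\sqrt{2\epsilon}}{\epsilon}=1-\sqrt{2/\epsilon}$, conditions (C1)–(C3) imply (A4).

**Example 4.1.** With $\epsilon=8$, assumption (A4) allows arbitrary sequences $\theta_n\in[0,1]$, $\delta_n\in[0,\frac12]$ and $\alpha_n\in[\frac1{100},\frac19]$. They may oscillate or depend on the iterates.

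Given $x_0,x_1\in H$, let $\{x_n\}$ be generated by (1.1), and set
$$d_n:=x_n-x_{n-1},\qquad \beta_n:=(1-\alpha_n)\delta_n,\qquad a_n:=\beta_n+\alpha_n\theta_n,\qquad k:=(1+\epsilon)(1-\delta).$$
The iteration then reads
$$d_{n+1}=\beta_nd_n+\alpha_n(Tz_n-x_n)=a_nd_n+\alpha_n(Tz_n-z_n).\tag{4.1}$$
By (A4), we have $\beta_n\le\delta$, $k\alpha_n\le1-\delta$ and $1-a_n\ge(1-\alpha_n)(1-\delta_n)\ge\frac{\epsilon(1-\delta)}{1+\epsilon}$. Hence
$$\beta_n+k\alpha_n\le1\qquad\text{and}\qquad k(1-a_n)\ge\epsilon(1-\delta)^2\ge2.\tag{4.2}$$
In particular $0\le ka_n\le k-2$, so $k\ge2$ and $a_n<1$.

**Lemma 4.2.** *Assume (A1)–(A4), let $p\in F(T)$, and define*
$$g_n:=\langle x_n-p,d_n\rangle+\tfrac k2\|d_n\|^2,\qquad E_n:=\|x_n-p\|^2+(k-2)[g_n]_+ .$$
*Then*
$$E_{n+1}+\|d_{n+1}\|^2\le E_n\qquad\text{for all } n\ge1.\tag{4.3}$$

*Proof.* Fix $n$. The function
$$f(v):=\|x_n+v-p\|^2-\|x_n-p\|^2=2\langle x_n-p,v\rangle+\|v\|^2$$
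is convex and vanishes at $0$. We have
$$
\begin{aligned}
f(kd_{n+1})&\le\beta_nf(kd_n)+k\alpha_nf(Tz_n-x_n)&&\text{by (4.1), (4.2) and (2.1)}\\
&\le\beta_nf(kd_n)+k\alpha_nf(\theta_nd_n)&&\text{since }\|Tz_n-p\|\le\|z_n-p\|\\
&\le a_nf(kd_n)&&\text{by (2.1) with } s=\theta_n/k,\ t=0.
\end{aligned}
$$
Here $f(kd_n)=2kg_n$ and $f(kd_{n+1})=2k\big(g_{n+1}-\|d_{n+1}\|^2\big)$. Thus $g_{n+1}\le a_ng_n+\|d_{n+1}\|^2$, and $0\le ka_n\le k-2$ gives
$$k[g_{n+1}]_+\le(k-2)[g_n]_++k\|d_{n+1}\|^2.\tag{4.4}$$
Expanding $\|x_n-p\|^2=\|(x_{n+1}-p)-d_{n+1}\|^2$ gives
$$\|x_{n+1}-p\|^2+(k+1)\|d_{n+1}\|^2=\|x_n-p\|^2+2g_{n+1}.\tag{4.5}$$
Add (4.4) and (4.5), and use $g_{n+1}\le[g_{n+1}]_+$. □

**Theorem 4.3.** *Assume (A1)–(A4). For any $x_0,x_1\in H$, the sequence $\{x_n\}$ generated by (1.1) converges weakly to a fixed point of $T$.*

*Proof.* Let $p\in F(T)$. Since $E_n\ge\|x_n-p\|^2\ge0$, inequality (4.3) shows that $\{E_n\}$ converges, $\{x_n\}$ is bounded and $d_n\to0$. Hence $g_n\to0$, and so $\|x_n-p\|^2$ converges to $\lim E_n$.

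Moreover, $z_n-x_n=\theta_nd_n\to0$, and (4.1) gives
$$\alpha\|Tz_n-z_n\|\le\|d_{n+1}\|+\|d_n\|\to0.\tag{4.6}$$
Every weak cluster point of $\{x_n\}$ is therefore a weak cluster point of $\{z_n\}$, and it lies in $F(T)$ by Lemma 2.1. Now apply Lemma 2.2 with $C=F(T)$. □

Theorem 4.3 contains [15, Theorem 4.5]. The companion result [15, Theorem 4.6] concerns *quasi-nonexpansive* mappings, for which $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ whenever $x\in H$ and $p\in F(T)$. It follows in the same way.

**Theorem 4.4.** *Assume (A1) and (A4). If $T:H\to H$ is quasi-nonexpansive and $I-T$ is demiclosed at zero, then the sequence generated by (1.1) converges weakly to a fixed point of $T$.*

*Proof.* Nonexpansiveness was used only through the inequality $\|Tz_n-p\|\le\|z_n-p\|$ and the conclusion of Lemma 2.1. Both now hold by assumption. □

**Remark 4.5.** We do not claim that the bounds in (A4) are optimal. For constant parameters, [5] covers a larger region. That result requires $\{a_n\}$ to be nondecreasing, so neither it nor Theorem 4.3 contains the other.

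## 5. Some applications

### 5.1. Families of mappings

Lemma 4.2 involves a single evaluation of $T$, so the mapping may change from step to step.

**Theorem 5.1.** *Assume (A1) and (A4). Let $\emptyset\ne C\subset H$, and let $T_n:H\to H$ satisfy:*

(i) *$\|T_nx-p\|\le\|x-p\|$ for all $x\in H$, $p\in C$ and $n\ge1$;*

(ii) *if $\{u_n\}$ is bounded and $u_n-T_nu_n\to0$, then all weak cluster points of $\{u_n\}$ lie in $C$.*

*Then the sequence generated by (1.1), with $T_nz_n$ in place of $Tz_n$, converges weakly to a point of $C$.*

*Proof.* By (i), the proof of Lemma 4.2 applies to every $p\in C$. As in Theorem 4.3, $\|x_n-p\|$ converges, $z_n-x_n\to0$ and $z_n-T_nz_n\to0$. Apply (ii) to $\{z_n\}$ and then use Lemma 2.2. □

By Lemma 2.1, condition (ii) holds if $T_n\to T$ uniformly on bounded sets, where $T$ is nonexpansive and $F(T)=C$. This covers the countable families in [15, Theorem 5.3].

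### 5.2. Bounds for the iterates and residuals

**Corollary 5.2.** *Assume (A1)–(A4), and let $\{x_n\}$ be generated by (1.1) with $x_0=x_1$. For all $p\in F(T)$ and $N\ge1$,*
$$\|x_{N+1}-p\|^2+\sum_{n=1}^N\|x_{n+1}-x_n\|^2\le\|x_1-p\|^2,\qquad \min_{1\le n\le N}\|z_n-Tz_n\|\le\frac{2\|x_1-p\|}{\alpha\sqrt N}.$$

*Proof.* Since $d_1=0$, we have $E_1=\|x_1-p\|^2$, and summing (4.3) gives the first bound. The inequality in (4.6) then yields
$$\alpha^2\sum_{n=1}^N\|z_n-Tz_n\|^2\le2\sum_{n=1}^N\big(\|d_{n+1}\|^2+\|d_n\|^2\big)\le4\|x_1-p\|^2,$$
which gives the second. □

A residual bound of the same order was obtained in [12, Theorem 4] for one nondecreasing inertial sequence.

## 6. Conclusions

The weak convergence theorem of [15] follows from the single descent inequality (4.3) and Opial's classical argument. Proving (4.3) takes only convexity and the expansion of a square, and neither a separate lower bound for the energy nor a convergence lemma for inertial recursions is needed. The same proof shows that the three parameters may vary arbitrarily within the bounds (A4).

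## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[2] H. Attouch, A. Cabot, *Convergence of a relaxed inertial proximal algorithm for maximally monotone operators*, Math. Program., **184** (2020), 243–287.

[3] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

[4] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., **74** (1968), 660–665.

[5] D. Cortild, J. Peypouquet, *Krasnoselskii–Mann iterations: inertia, perturbations and approximation*, J. Optim. Theory Appl., **204** (2025), Article 35; arXiv:2401.16870.

[6] Q.-L. Dong, Y. J. Cho, T. M. Rassias, *General inertial Mann algorithms and their convergence analysis for nonexpansive mappings*, in: Applications of Nonlinear Analysis, Springer, Cham, (2018), 175–191.

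[7] E. Ghadimi, H. R. Feyzmahdavian, M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, in: European Control Conference, IEEE, (2015), 310–315.

[8] C. Izuchukwu, Y. Shehu, *Inertial reflected Krasnosel'skiĭ–Mann iteration with applications to monotone inclusion problems*, Optimization, **74** (2025), 683–707.

[9] M. A. Krasnosel'skii, *Two remarks on the method of successive approximations*, Uspehi Mat. Nauk, **10** (1955), 123–127.

[10] P.-E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math., **219** (2008), 223–236.

[11] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc., **4** (1953), 506–510.

[12] J. J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii–Mann iterations*, arXiv:2210.03791.

[13] J. J. Maulén, F. Roldán, C. Vega, *Relaxed and inertial nonlinear forward-backward algorithm*, arXiv:2507.18856.

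[14] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[15] P. Sunthrayuth, K. Muangchoo, W. Nithiarayaphaks, I. Siramaneerat, *Fixed point iterative algorithm with double inertial steps for solving data classification problems*, J. Math. Computer Sci., **41** (2026), 58–81.
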